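# SHARING NETWORK PROFITS SO THAT NO OWNER LOSES FROM A PRICE RISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The arcs of a capacitated network with nonnegative costs belong to different players, and the flow is sold at given prices. We study rules which divide the whole optimal profit and never lower a player's payoff when a price rises. We ask what fraction of its own worth such a rule can guarantee to every coalition.

With one price, the best fraction valid for all networks is exactly $1/e$, even for planar acyclic networks with unit capacities and one arc per player. With one commodity sold in $d$ markets, it lies between $1/(e\sqrt d)$ and $2/\sqrt d$. With $d\ge2$ commodities, each having its own set of admissible arcs, it lies between $1/(ed)$ and $1/(e(d-1))$. Series-parallel networks with one price require no sacrifice.

## INTRODUCTION

The owners of a pipeline system, a railway or a chain of processing plants usually agree on a division of profits for a long period. During that period the prices of their products change, so the agreement must specify a division for every price. Two demands on it are natural. No group of owners should be able to do much better by operating alone. And a rise in a selling price, which makes no group less profitable, should make no owner poorer.

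Taken alone, the first demand can be met in full. Kalai and Zemel [9], like Owen [13] for linear production, showed that optimal dual solutions give allocations in the core. For *simple* networks, in which capacities are one and each player owns a single arc, they showed that there are no other core allocations. Their paper closes with a five-arc network in which one owner can be paid in the core when the price is 1, but must receive nothing when it is 4.

That example suggests a question which we have not found in the literature: *how much of the core must be given up so that nobody loses from a price rise?* Call a rule's *guarantee* the fraction of its worth which every coalition receives at all prices. We prove the following bounds for rules which distribute the whole profit and are nondecreasing in prices.

| Networks (nonnegative costs) | Attainable on every network | Cannot be exceeded for the class |
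|---|---|---|
| One price | $1/e$ | $1/e$ |
| One commodity, $d$ markets | $1/(e\sqrt d)$ | $2/\sqrt d$ |
| $d\ge2$ commodities, each with its own admissible arcs | $1/(ed)$ | $1/(e(d-1))$ |

The rules work for arbitrary capacities and ownership, and they use only dual solutions of the grand coalition's problem. The limits are all proved on simple networks. The constant is sharp in the first row and asymptotically sharp in the third. In the second we determine the order but not the constant.

Conflicts between monotonicity and other requirements are well known. Young [16] showed that no core selection is monotone in the worths of all coalitions, and Moulin and Thomson [12] found obstacles to letting everyone gain from additional resources. For maximum flow games, Huang, Mei, Yang and Cao [6] show that core selections can reward the concealment of capacity. Immorlica, Mahdian and Mirrokni [7] give quantitative limits for schemes which are monotone in the set of players. In our problem the players and the network are fixed, and only selling prices move.

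The closest methods come from approximation algorithms. Our one-price rule is an averaged form of randomized doubling (see [2, 10]), whose constant $e$ was proved optimal for online bidding by Chrobak, Kenyon, Noga and Young [2]. What is new in the first row is a simple network in which a single price forces that loss.

With several prices the problem resembles universal set cover. For $d$ requirements, each present or absent, Jia, Lin, Noubir, Rajaraman and Sundaram [8] obtain a factor $O(\sqrt{d\log d})$. Ezra, Leonardi, Pawłowski, Russo and Umboh [4] obtain $O(\sqrt d)$ for tree costs and weighted symmetric costs. Their solutions are integral, while ours are fractional. On the other hand, our requirements vary continuously, and our budget must balance exactly. Exact balance matters: if profit may be withheld, the guarantee in the third row improves to at least $1/(9\sqrt{d\log_2d})$.

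Section II gives the definitions and an averaging lemma. Sections III, IV and V treat the three rows of the table. Section VI identifies the acyclic graphs on which, with one price, nothing need be given up. Section VII contains examples.

## II. Concepts from Network Games

A *network* is a finite directed graph with arc set $E$, parallel arcs being allowed. Arc $a$ has a capacity $u_a>0$ and an owner in the player set $N$. There are $d$ *products*. Product $j$ has a source, a different sink, a set of admissible arcs, and a nonnegative unit cost on each of these arcs. Let $\mathcal P_j$ be the set of its admissible simple paths from source to sink, assumed nonempty, and let $c_j(P)$ be the cost of $P\in\mathcal P_j$.

For a price vector $p\in R^d_+$, the worth of a coalition $S$ is

$$V_p(S)=\max\sum_j\sum_{P\in\mathcal P_j}(p_j-c_j(P))f_{jP}.$$

The maximum is over nonnegative path flows which use only arcs owned by $S$ and jointly respect the capacities. This is a linear programming game in the sense of [9].

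A *$d$-market network* is one in which all products have the same source and the same costs, and all arcs are admissible. It carries one commodity, sold at $d$ sinks. A network is *simple* if all capacities are one and the players are the arcs.

Write $W(p)=V_p(N)$ and $W_j(r)=W(r\mathbf 1_j)$, where $\mathbf 1_j$ is the $j$-th unit vector. The function $W$ is convex, nondecreasing and unbounded in each coordinate, and $W(0)=0$. Raising one price by $\eta$ raises $W$ by at most $U\eta$, where $U=\sum_a u_a$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

A *sharing rule* is a map $x:R^d_+\to R^N_+$ such that

$$\sum_{i\in N}x_i(p)=W(p),\tag{1}$$

$$x(p)\le x(p')\quad\text{whenever } p\le p'.\tag{2}$$

It has *guarantee* $\beta\ge0$ if $\sum_{i\in S}x_i(p)\ge\beta V_p(S)$ for all $p$ and $S$. Guarantee 1 means that $x(p)$ is always in the core. Comparing $x(p)$ and $x(p')$ with $x(p\vee p')$ gives

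$$\|x(p)-x(p')\|_1\le 2W(p\vee p')-W(p)-W(p')\le U\|p-p'\|_1.\tag{3}$$

For $y\in R^E$ put $y(P)=\sum_{a\in P}y_a$. By linear programming duality,

$$W(p)=\min\{u\cdot y:\ y\ge0,\ y(P)\ge p_j-c_j(P)\text{ for all }j\text{ and }P\in\mathcal P_j\}.\tag{4}$$

Let $y^*(p)$ be the optimal solution given by the first optimal basis in a fixed list of bases. This is a Borel function of $p$.

We say that $y\ge0$ has *strength* $\sigma$ at $(j,r)$ if

$$y(P)\ge\sigma\,(r-c_j(P))^+\quad\text{for all }P\in\mathcal P_j.$$

Strengths add when vectors are added. The condition is vacuous if $\sigma\le0$ or $W_j(r)=0$. The vector $y^*(p)$ has strength 1 at $(j,r)$ for every $r\le p_j$.

**Lemma 1** Suppose $y$ has strength $\beta\ge0$ at $(j,p_j)$ for every $j$. If the owner of each arc $a$ is paid $u_ay_a$ for it, then every coalition $S$ receives at least $\beta V_p(S)$.

**Proof** Let $f$ be optimal for $S$. Then $\beta V_p(S)\le\sum_{j,P}y(P)f_{jP}$. By the capacity constraints, this is at most the sum of $u_ay_a$ over the arcs of $S$. ∎

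To construct a rule it therefore suffices to give a nondecreasing $y(p)$, of the required strength, with $u\cdot y(p)=W(p)$.

A *price path* is a nondecreasing map $q:(0,\infty)\to R^d_+$ with $W(q(w))=w$. The *$j$-th axis path* is $q^j(w)=r\mathbf 1_j$, where $r$ is the largest solution of $W_j(r)=w$. Thus the $j$-th coordinate of $q^j(w)$ is at least $r'$ whenever $w\ge W_j(r')$.

**Lemma 2** For a price path $q$, a number $m>0$ and a budget $B\ge0$, put

$$Y(B)=\frac1{em}\int_0^{emB}y^*(q(w))\,\frac{dw}{w}.$$

Then $Y$ is nondecreasing and $u\cdot Y(B)=B$. If $B>0$ and $q_j(w_0)\ge r$, then $Y(B)$ has strength

$$\frac1{em}\ln\frac{emB}{w_0}\tag{5}$$

at $(j,r)$.

**Proof** The vector $y^*(q(w))/w$ is nonnegative and has inner product 1 with $u$. This gives the first two assertions. If $emB\le w_0$, the third is vacuous. Otherwise integrate over $[w_0,emB]$, where $y^*(q(w))$ has strength 1 at $(j,r)$. ∎

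## III. A Single Price

Let $d=1$, and denote the price by $r$. We first build a network in which, as the price rises, the payments must keep moving to new and more numerous arcs.

Fix integers $n,M\ge2$. Put $D_i=M^{n-i}$ for $0\le i\le n$, and let $L=D_0$. The *level* of an integer $k$ with $1\le k<L$ is the least $i$ such that $D_i$ divides $k$. It lies between 1 and $n$. The simple network $H(n,M)$ has source $s$, sink $t$, nodes $v_1,\dots,v_L$, and the following arcs, all admissible.

- For each $k<L$ of level $\ell$, there are $\ell$ parallel arcs of cost 0 from $v_k$ to $v_{k+1}$. We call them *bundle $k$*, of level $\ell$.
- For each $k\le L$, there are $nM$ parallel *entry arcs* of cost $k$ from $s$ to $v_k$.
- For each $k\le L$, there are $nM$ parallel *exit arcs* of cost $L-k$ from $v_k$ to $t$.

The network is acyclic. It is also planar, since the $v_k$ can be drawn on a line with $s$ above and $t$ below. A path which crosses $b$ bundles costs $L-b$.

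**Proposition 1** On $H(n,M)$, let $x(r)\in R^E_+$ be nondecreasing in $r$, with total at most $W(r)$. Suppose that at every price $r$, every $s$–$t$ path $P$ receives at least $\beta(r-c(P))$. Then

$$\beta\Big(1-\frac1M\Big)-\frac1M\ \le\ \frac1e\Big(1+\frac2{\ln n}\Big).$$

**Proof** Denote the left side by $\gamma$. Consider the increasing prices $r_i=L-D_i+1$, $1\le i\le n$. At $r_i$, a path crossing $b$ bundles has profit $b-D_i+1$.

Put $y_a=D_i$ on the arcs of all bundles whose index is a multiple of $D_i$, and $y_a=0$ elsewhere. A path crossing $b$ consecutive bundles collects at least $D_i\lfloor b/D_i\rfloor\ge b-D_i+1$, so $y$ is feasible in (4) at $r_i$. There are fewer than $L/D_i$ such bundles, each with at most $i$ arcs. Hence

$$W(r_i)\le iL.\tag{6}$$

At price $r_i$, select a least paid arc from each family of parallel arcs. Let $Lz_{i\ell}$ be the total payoff of the selected arcs in bundles of level $\ell$. A minimum of nondecreasing functions is nondecreasing, so $z_{i\ell}$ is nondecreasing in $i$. By (6),

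$$\sum_{\ell=1}^n\ell\,z_{i\ell}\le i.\tag{7}$$

For $h=0,D_{i-1},2D_{i-1},\dots,L-D_{i-1}$, take the path of selected arcs which enters at $v_{h+1}$ and leaves at $v_{h+D_{i-1}}$. These paths are arc-disjoint and cross exactly the bundles of level at least $i$. Each has profit $D_{i-1}-D_i$, so their profits total $L(1-1/M)$. The selected entry and exit arcs together receive at most $W(r_i)/(nM)\le L/M$. Therefore

$$\sum_{\ell\ge i}z_{i\ell}\ge\gamma.\tag{8}$$

Conditions (7) and (8) describe a fractional bidding problem, and the rest of the proof is a version of the lower bound in [2]. Put $z_\ell=z_{\ell\ell}$. For real $\tau\in[1,n]$, let $i=\lceil\tau\rceil$. Then $z_{i\ell}\ge z_\ell$ for $\ell<\tau$, and $z_{i\ell}\le z_\ell$ for $\ell\ge\tau$. In the terms of (7) with $\ell\ge\tau$, write $\ell=e\tau-(e\tau-\ell)$ and use (8). This gives

$$\tau+1\ \ge\ e\tau\gamma+\sum_{\ell<\tau}\ell z_\ell-\sum_{\tau\le\ell\le e\tau}(e\tau-\ell)z_\ell,$$

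where all indices $\ell$ are at most $n$.

Divide by $\tau^2$ and integrate over $[1,n]$. The coefficient of $z_\ell$ on the right is at least

$$\int_\ell^n\frac{\ell}{\tau^2}\,d\tau-\int_{\ell/e}^{\ell}\frac{e\tau-\ell}{\tau^2}\,d\tau=\Big(1-\frac\ell n\Big)-1=-\frac\ell n.$$

Also $\sum_\ell\ell z_\ell\le\sum_\ell\ell z_{n\ell}\le n$. Hence $\ln n+1\ge e\gamma\ln n-1$, as required. ∎

**Theorem 1** Every network with one product has a sharing rule with guarantee $1/e$. For every $\varepsilon>0$ there is a planar acyclic simple network with one product on which no sharing rule has guarantee $1/e+\varepsilon$.

**Proof** Apply Lemma 2 to the axis path with $m=1$, and put $y(r)=Y(W(r))$. If $W(r)>0$, then (5) with $w_0=B=W(r)$ gives strength $1/e$. If $W(r)=0$, there is nothing to check. Lemma 1 gives the first assertion.

In a simple network each path $P$ is a coalition of worth at least $r-c(P)$. The second assertion therefore follows from Proposition 1 with $n$ and $M$ large. ∎

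**Remark 1** Multiplying the rule by $e$ gives every coalition its full worth, at the expense of a subsidy of $e-1$ times the profit. Proposition 1 requires only an inequality in (1), so no smaller proportional subsidy suffices for all networks.

## IV. One Commodity and Several Markets

Throughout this section the network is a $d$-market network, with source $s$, sinks $t_j$ and arc costs $c_a$. Dividing the profit equally among $d$ one-price rules gives guarantee $1/(ed)$, as we shall see in Section V. To do better we use the fact that the markets compete for the same flow. The next lemma is a standard instance of the theory of Topkis [14].

**Lemma 3** $W(p\vee p')+W(p\wedge p')\le W(p)+W(p')$. Consequently, for $b\le b'$ the difference $W(p\vee b')-W(p\vee b)$ is nonincreasing in $p$.

**Proof** Delete the nodes which cannot be reached from $s$. We claim that $W(p)$ is the minimum of

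$$\Phi(\pi)=\sum_{a=(v,v')}u_a(\pi_{v'}-\pi_v-c_a)^+$$

over node potentials with $\pi_s=0$ and $\pi_{t_j}\ge p_j$ for all $j$. Given such a $\pi$, the positive parts form a feasible solution of (4). Given a feasible $y$, the distances from $s$ under the lengths $c+y$ form such a $\pi$, with $\Phi(\pi)\le u\cdot y$. This proves the claim.

On any arc, the potential differences of $\pi\vee\pi'$ and $\pi\wedge\pi'$ lie between those of $\pi$ and $\pi'$ and have the same sum. By convexity,

$$\Phi(\pi\vee\pi')+\Phi(\pi\wedge\pi')\le\Phi(\pi)+\Phi(\pi').$$

If $\pi$ and $\pi'$ are optimal for $p$ and $p'$, their maximum and minimum are feasible for $p\vee p'$ and $p\wedge p'$. This gives the inequality.

For the consequence, let $p\le p'$ and apply the inequality to $p\vee b'$ and $p'\vee b$. Their maximum is $p'\vee b'$, and their minimum is at least $p\vee b$. ∎

We next construct a price path along which the markets contribute equally to the growth of profit, and use it to split $W(p)$ into $d$ budgets. A market whose price is reached late on the path will have a large budget. Splitting a total along a path is familiar in cost sharing [5]. Here each share must also be nondecreasing in all the prices.

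**Lemma 4** For every $\delta>0$ there are a price path $q^0$ and nondecreasing functions $g_1,\dots,g_d:R^d_+\to R_+$ with $\sum_jg_j=W$ and the following property. Whenever $p_j>0$, there is a $w>0$ such that

$$q^0_j(w)\ge p_j\qquad\text{and}\qquad g_j(p)\ge\frac wd-\delta.\tag{9}$$

**Proof** Let $b^0=0$. Obtain $b^k$ from $b^{k-1}$ by raising the coordinate $j\equiv k\pmod d$ until $W(b^k)=k\delta$. Each step raises its coordinate by at least $\delta/U$, so all coordinates tend to infinity. For $(k-1)\delta<w\le k\delta$, let $q^0(w)$ be the last point of the segment from $b^{k-1}$ to $b^k$ at which $W=w$.

Put

$$\Delta_k(p)=\delta-\big[W(p\vee b^k)-W(p\vee b^{k-1})\big].$$

By Lemma 3, $\Delta_k$ is nondecreasing. Since $\Delta_k(0)=0$, it is nonnegative. For every $K$ with $b^K\ge p$,

$$\sum_{k=1}^K\Delta_k(p)=K\delta-W(b^K)+W(p)=W(p).$$

Thus the functions $g_j=\sum_{k\equiv j}\Delta_k$ are nonnegative and nondecreasing, and they sum to $W$.

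Suppose $p_j>0$, and let $K$ be the first index with $b^K_j\ge p_j$. At least $K/d-1$ steps $k<K$ raise coordinate $j$. For each of them $p\vee b^k=p\vee b^{k-1}$, so $\Delta_k(p)=\delta$. Hence (9) holds with $w=K\delta$. ∎

**Theorem 2** Every $d$-market network has a sharing rule with guarantee $1/(e\sqrt d)$. For every $d$ there is a simple $d$-market network on which no sharing rule has guarantee greater than $2/\sqrt d$.

**Proof** Fix $\delta>0$. Apply Lemma 2 with $m=\sqrt d$ to the path $q^0$ of Lemma 4 and to the axis paths $q^1,\dots,q^d$. Call the resulting functions $Y^0,Y^1,\dots,Y^d$, and put

$$y^\delta(p)=\frac12\,Y^0(W(p))+\frac12\sum_{j=1}^dY^j(g_j(p)).$$

This is nondecreasing and satisfies $u\cdot y^\delta(p)=W(p)$. It therefore defines a sharing rule $x^\delta$.

Fix $p$ and a market $j$ with $\omega=W_j(p_j)>0$, and suppose $d\delta<\omega$. Take $w$ as in (9). Since $q^0(w)\ge p_j\mathbf 1_j$, we have $w\ge\omega$, and so

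$$g_j(p)\ge\frac wd\Big(1-\frac{d\delta}\omega\Big)>0.$$

Also $W(p)\ge\omega$. Apply (5) to $Y^0$ with $w_0=w$, and to $Y^j$ with $w_0=\omega$. At $(j,p_j)$, the vector $y^\delta(p)$ has strength

$$\frac1{2e\sqrt d}\left[\ln\frac{e\sqrt d\,\omega}{w}+\ln\frac{e\,w\,(1-d\delta/\omega)}{\sqrt d\,\omega}\right]=\frac1{e\sqrt d}\left[1+\frac12\ln\Big(1-\frac{d\delta}\omega\Big)\right].$$

The unknown $w$ has cancelled: whatever the market loses by being reached late on the common path, it recovers from its own budget.

By (3) the rules $x^\delta$ have a common Lipschitz constant, and they vanish at 0. By the Arzelà–Ascoli theorem, they converge pointwise along some sequence $\delta\to0$. The limit satisfies (1) and (2). Applying Lemma 1 at each fixed $p$ and passing to the limit gives the guarantee $1/(e\sqrt d)$.

For the second assertion let $R=\lceil\sqrt d\,\rceil$. Join $s$ to a hub by $R$ parallel arcs, and join the hub to each $t_j$ by one arc $a_j$. All costs are zero. Consider a rule with guarantee $\beta$.

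At the price vector $\mathbf 1_j$ the profit is 1. Let $\lambda_j$ be the payoff of $a_j$ there. The coalition of $a_j$ and a least paid arc into the hub has worth 1, so

$$\beta\le\lambda_j+\frac{1-\lambda_j}R.$$

When all prices are 1 the profit is $R$, so (2) gives $\sum_j\lambda_j\le R$. Choosing $j$ with $\lambda_j\le R/d$, we obtain

$$\beta\le\frac{R-1}d+\frac1R\le\frac2{\sqrt d}.\qquad∎$$

**Remark 2** The construction uses the single commodity only through Lemma 3, so it applies to any network whose profit function is submodular. We do not know the best constant in Theorem 2 for $d\ge2$.

## V. Several Commodities

We return to general networks. If a price rise leaves the total profit unchanged, then (1) and (2) force it to leave every payoff unchanged. With several commodities this observation can tie together the payoffs at very different price vectors.

**Theorem 3** Every network with $d$ products has a sharing rule with guarantee $1/(ed)$. For $d\ge2$ and $\varepsilon>0$ there is a simple network with $d$ products on which no sharing rule has guarantee $1/(e(d-1))+\varepsilon$.

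**Proof** Let $Y^j$ be given by Lemma 2 for the $j$-th axis path with $m=1$, and put

$$y(p)=\frac1d\sum_jY^j(W(p)).$$

This is nondecreasing and $u\cdot y(p)=W(p)$. If $W_j(p_j)>0$, apply (5) with $w_0=W_j(p_j)\le W(p)$. It gives strength $1/(ed)$ at $(j,p_j)$.

For the second assertion, replace each arc $a$ of $H=H(n,M)$ by a chain of $d-1$ *links*. Each link consists of one *main* arc in parallel with $d-2$ *bypass* arcs. The arcs of the first link have the cost of $a$, and the others cost 0. All capacities are one, and all owners are distinct.

Every product goes from $s$ to $t$. Product $d$ may use only main arcs. Product $j<d$ must use the main arc in the $j$-th link of each chain, and bypass arcs in the other links.

Let $W'$ and $W$ be the profit functions of the new network and of $H$. For $j<d$,

$$W'(r\mathbf 1_j)=W'(r\mathbf 1_j+r\mathbf 1_d)=W'(r\mathbf 1_d)=W(r).$$

Indeed, either product alone can reproduce any flow of $H$. Conversely, both must use the $j$-th main arc to cross a chain, so their combined flow projects to a feasible flow of $H$ with the same profit. Products with price zero add no profit.

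Let $x$ be a sharing rule with guarantee $\beta$. By (1) and (2),

$$x(r\mathbf 1_j)=x(r\mathbf 1_j+r\mathbf 1_d)=x(r\mathbf 1_d)\quad\text{for all }j<d.\tag{10}$$

Let $X_a(r)$ be the total payoff of the chain replacing $a$ under this common allocation. Then $X(r)$ is nondecreasing and has total $W(r)$.

A path $P$ of $H$ lifts to $d-1$ arc-disjoint paths, one admissible for each product $j<d$. In each link, one of these products takes the main arc and the others take distinct bypass arcs. By (10), each lifted path receives at least $\beta(r-c(P))$. Thus $X$ satisfies the hypotheses of Proposition 1 with $(d-1)\beta$ in place of $\beta$. Taking $n$ and $M$ large completes the proof. ∎

The negative parts of Theorems 1 and 2 remain true, with the same proofs, if the rule may distribute less than $W(p)$. That of Theorem 3 does not.

To see this, define the *shortfall*

$$h_j(Y,r)=\max_{P\in\mathcal P_j:\ c_j(P)<r}\Big(1-\frac{Y(P)}{r-c_j(P)}\Big)^+,$$

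with value 0 if there is no such path. For $Y\ge0$ it lies in $[0,1]$, is convex and continuous in $Y$, and is nondecreasing in $r$. The vector $Y$ has strength $1-h_j(Y,r)$ at $(j,r)$.

**Lemma 5** For every $B>0$ there is a $Y\ge0$ with $u\cdot Y\le B$ such that $\sum_jh_j(Y,p_j)\le dW(p)/B$ for all $p$.

**Proof** Suppose not. By compactness, finitely many of these inequalities already have no common solution. By the minimax theorem, there is a probability distribution $\mu$ on finitely many price vectors such that

$$\mathbb E_\mu\sum_jh_j(Y,p_j)>d\tau,\qquad\text{where }\tau=\mathbb E_\mu W(p)/B,$$

for every $Y\ge0$ with $u\cdot Y\le B$. All shortfalls vanish when $W(p)=0$, so $\tau>0$.

Take $Y=\mathbb E_\mu y^*(p)/\tau$. Then $u\cdot Y=B$, and $Y$ has strength $\mu\{p':p'_j\ge r\}/\tau$ at $(j,r)$. Hence $h_j(Y,p_j)=0$ unless $\mu\{p':p'_j\ge p_j\}<\tau$. The vectors $p$ with this last property have total probability less than $\tau$, as is seen by taking the one with least $p_j$. So each of the $d$ expected shortfalls is at most $\tau$, a contradiction. ∎

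**Theorem 4** Let $d\ge2$, and weaken (1) to $\sum_ix_i(p)\le W(p)$. Then every network with $d$ products has a rule with guarantee $1/(9\sqrt{d\log_2d})$.

**Proof** Put $A=\sqrt{d\log_2d}$, so that $1\le A\le d$. For each integer $k$ let $Y_k$ be given by Lemma 5 with $B=A2^k$. Define

$$y(p)=\sum_{k:\ 2^k<2W(p)}\Big[Y_k+\sum_jh_j(Y_k,p_j)\,y^*(q^j(2^k))\Big].$$

This is nondecreasing in $p$, and it vanishes when $W(p)=0$.

Suppose $W=W(p)>0$. The largest index in the sum has $2^k\ge W\ge W_j(p_j)$. For this index $y^*(q^j(2^k))$ has strength 1 at $(j,p_j)$, so the bracket has strength 1 there, for every $j$.

The vectors $Y_k$ contribute at most $4AW$ to $u\cdot y(p)$. The remaining terms of index $k$ contribute at most $\min(d2^k,dW/A)$. The indices with $2^k\le W/A$ thus contribute at most $2dW/A$ in all, and there are at most $\log_2A+2$ other indices. Therefore

$$u\cdot y(p)\le4AW+(\log_2d+4)\frac{dW}A\le9AW.$$

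Apply Lemma 1 to $y(p)/(9A)$. ∎

By Theorem 2, this guarantee is optimal up to a factor $O(\sqrt{\log d})$. We do not know whether that factor can be removed.

## VI. Series-Parallel Networks

We now ask when, with one price, a sharing rule can stay in the core. Let $\Gamma$ be an acyclic directed graph in which every node and arc lies on an $s$–$t$ path. A *network on $\Gamma$* is obtained by replacing each arc by one or more parallel arcs and choosing capacities, costs and owners. It has one product, from $s$ to $t$, and all arcs are admissible.

The graph $\Gamma$ is *series-parallel* if it can be built from single arcs by series and parallel composition. By [3, 15], this holds if and only if $\Gamma$ contains no subdivision of the *bridge*, the graph on nodes $1,2,3,4$ with arcs $12,23,34,13,24$. A similar boundary is known for Braess's paradox [11].

**Theorem 5** If $\Gamma$ is series-parallel, every network on $\Gamma$ has a sharing rule with guarantee 1. Otherwise some simple network on $\Gamma$ has none.

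**Proof** A network on a series-parallel graph is itself series-parallel. We show by induction that (4) has an optimal solution $y(r)$ which is nondecreasing in $r$. For a single arc take $(r-c)^+$. For a parallel composition combine the solutions of the two parts.

For a series composition of parts with profit functions $W'$ and $W''$, a vector $y\ge0$ is feasible exactly when the shortest $(c+y)$-lengths of the parts sum to at least $r$. Hence

$$W(r)=\min\{W'(r')+W''(r''):\ r'+r''=r,\ r',r''\ge0\}.$$

Both functions are convex and piecewise linear. The minimum is attained by allotting $r$ to their linear pieces in order of increasing slope (compare [1]). This makes $r'$ and $r''$ nondecreasing in $r$. Combine the solutions of the parts at these prices.

Now suppose $\Gamma$ contains a subdivided bridge. Add a path from $s$ to node 1 and a path from node 4 to $t$. By acyclicity they are disjoint and meet the bridge only at those nodes. Keep the arcs of branch $23$ single, double the arcs of the other four branches, and take four copies of each arc on the added paths.

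Both copies of the first arc of branch $13$ cost 2, and so do both copies of the first arc of branch $24$. The other arcs just described cost 0. All remaining arcs of $\Gamma$ cost 4.

At price 2, putting $y=2$ on one arc of branch $23$ is feasible in (4), so $W(2)\le2$. In a core allocation, the zero-cost path formed by least paid copies receives at least 2. Every arc off this path therefore receives nothing, and hence so does every arc on it which has a parallel copy. Thus branch $23$ receives 2.

At price 4, put $y=2$ on both copies of the first arcs of branches $12$ and $34$. This is feasible, so $W(4)\le8$. There are four arc-disjoint paths of profit 2 which avoid branch $23$. In a core allocation they receive the whole profit, and branch $23$ receives nothing. This contradicts (2). ∎

## VII. Examples

**Example 1** The closing example of [9] is the simple network on the bridge in which arcs $13$ and $24$ cost 2 and the others cost 0. Its profit is $\max(r,2r-4)$. Although arc $23$ can lose from a price rise, the loss is avoidable. Paying $\max(r/2,r-2)$ to each of the arcs $12$ and $34$ is a sharing rule with guarantee 1.

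**Example 2** Double every arc of Example 1 except $23$. The resulting nine-arc network has $W(2)=2$ and $W(4)=8$. Suppose a rule with guarantee $\beta$ pays $\lambda$ to arc $23$ at price 2. The least paid zero-cost path then gives $2\beta\le\lambda+(2-\lambda)/2$. At price 4, four disjoint paths avoiding arc $23$ give $8\beta\le8-\lambda$. Together these yield $\beta\le5/6$.

**Example 3** The order $1/d$ in Theorem 3 needs neither costs nor inadmissible arcs. Take a simple network consisting of $d-1$ zero-cost arcs in a line. Product $j<d$ goes from the tail of the $j$-th arc to its head, and product $d$ travels the whole line. Then

$$W(p)=\max(p_d,\ p_1+\dots+p_{d-1}).$$

As in (10), every sharing rule has $x(\mathbf 1_j)=x(\mathbf 1_d)$ for all $j<d$. This common allocation has total 1 and must pay at least $\beta$ to each arc, so $\beta\le1/(d-1)$.

If profit may be withheld, the payoffs

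$$x_j(p)=\frac12\Big(p_j+\frac{p_d}{d-1}\Big)$$

are nondecreasing and have guarantee $1/2$. For $d\ge4$, the owners can thus promise every coalition more by agreeing not to distribute everything.
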